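# Joint Source-Channel Decode-and-Forward over Relay-Broadcast Networks: A Short Proof by Tree Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of a memoryless source over a memoryless multiple-relay network is considered, with finite alphabets and with correlated side information at the relays and destinations. A short, self-contained proof is given of the decode-and-forward (DF) achievability theorem of Gündüz, Erkip, Goldsmith and Poor. The cooperating terminals follow one random tree code with geometrically increasing delays, so that every decision in the network becomes a single point-to-point decoding problem. That problem is settled by Markov's inequality and the weak law of large numbers. No source codebook, binning, typical sets, splitting of the mutual information or backward decoding is needed. The proof covers every set and order of decoding relays and every input distribution, with the mutual informations conditioned on the inputs of any non-decoding relays. This conditioning can be dropped when those inputs are independent of the others, and an example shows that it cannot be dropped in general.

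## I. Introduction

A relay can learn about a source in two ways: from the signals it overhears, and from correlated observations of its own. In decode-and-forward (DF) cooperation [2], it recovers the source and then transmits jointly with the terminals that already know it.

Gündüz, Erkip, Goldsmith and Poor [1] showed what this achieves with any number of relays. Suppose that the terminals $T_1,T_2,\ldots$ all decode, in this order. Then $r$ source samples per channel use can be delivered if, for each $i$, the uncertainty $rH(S_0|S_i)$ of $T_i$ is less than the mutual information between the inputs of $T_0,\ldots,T_{i-1}$ and the output of $T_i$, given the remaining inputs. This contains the multiple-relay DF rate of Xie and Kumar [3] and of Kramer, Gastpar and Gupta [4], as well as the direct part of Tuncel's broadcast theorem [5]. See [6] for a survey.

The condition for $T_i$ is that of a point-to-point link whose transmitter controls all the upstream inputs. The difficulty is that no such transmitter exists. The upstream terminals learn each source block at different times, and by the time the last of them forwards it, the others are also sending newer blocks.

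Two ways around this difficulty are used in [1]. The first combines the *sliding-window decoding* of [3], [4] with the joint decoding of [5]. Terminal $T_i$ collects information from one upstream terminal at a time, treating newer signals as noise. It runs one typicality test on a source codebook and $i$ more against $i$ different marginals of the channel, and the exponents are reassembled by the chain rule. The second bins the source separately for each terminal and uses nested *backward decoding* (see also [7]). The flow of new data is interrupted periodically, so that newer blocks can be decoded first. This second proof is written out in [1] for two relays.

Here we take a third way: *we make the disagreement among the upstream terminals negligible*. Each cooperating terminal $T_j$ encodes the entire source as it stood $d_j$ blocks ago, where $d_{i-1}\ll d_i$. On the time scale of $T_i$, the upstream terminals then do act as one transmitter. Terminal $T_i$ searches over all $d_i$ pending source blocks and keeps its estimate of the oldest. An error in that block changes every upstream codeword index during $d_i-d_{i-1}$ channel blocks. Since $(d_i-d_{i-1})/d_i$ is nearly one, the point-to-point condition suffices.

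Each decision is thus one likelihood maximization for the physical channel, and the mutual information of the theorem appears in one piece. The source codebook, the bins, the typicality tests, the chain rule and the backward passes all disappear. We retain superposition coding and a union bound over the first wrong decision. The cost is a larger code and a much longer delay than in sliding-window decoding, neither of which is constrained by the theorem.

The ingredients are known. Source-channel tree codes go back to Koshelev [8] and Hellman [9], and Palaiyanur and Sahai [10] use them with decoder side information. Deciding on the oldest block while searching over newer ones is standard in point-to-point streaming, as in Lee, Tan and Khisti [11]. Geometric time scales occur in nested backward decoding [7], and coding without bins follows [5]. Our Lemma 1 is a form of Shannon's threshold argument [12], and related one-shot methods appear in [13], [14]. Our contribution is the reduction of the relay problem to that lemma by a tree code with separated delays. We are not aware of an earlier proof along these lines.

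Section II gives the model and Section III the point-to-point lemma. The main theorem is stated in Section IV and extended to several destinations in Section V. Section VI concludes, and the Appendix proves the main theorem.

We write $X_A=(X_j)_{j\in A}$, with the evident meaning for $X_{<i}$, $X_{>i}$ and $X_{\ge i}$, and we put $\pi(i:j)=\{\pi(i),\ldots,\pi(j)\}$. The prefix $(w_1,\ldots,w_a)$ of a sequence is denoted by $w^a$, and is empty if $a\le 0$. A single-letter distribution applied to sequences means the product over their letters. Conditional distributions given values of probability zero are fixed arbitrarily.

## II. Problem Setup

The network has a source terminal $T_0$, relays $T_1,\ldots,T_K$ and a destination $T_{K+1}$. They are connected by a memoryless channel
$$p(y_1,\ldots,y_{K+1}|x_0,\ldots,x_{K+1}).$$
We allow the destination an input, for use in Section V. The single-destination model of [1] is the case $|\mathcal X_{K+1}|=1$.

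Terminal $T_i$ observes the component $S_i$ of an independent and identically distributed (i.i.d.) sequence with distribution $p(s_0,\ldots,s_{K+1})$, independent of the channel noise. All alphabets are finite.

**Definition 1.** In an $(m,n)$ code, $T_0$ sends a function $X_0^n$ of $S_0^m$. At time $t\le n$, each other terminal $T_i$ sends a function $X_{i,t}$ of $(Y_i^{t-1},S_i^m)$. The destination estimates $S_0^m$ from $(Y_{K+1}^n,S_{K+1}^m)$, and $P_e$ is the probability that this estimate is wrong.

**Definition 2.** A rate $r$ is *achievable* if there are $(m,n)$ codes with $m/n\ge r$ and $P_e\to0$ as $m,n\to\infty$. The supremum of such rates is the *source-channel capacity*.

## III. Point-to-point Channel: Ruling Out a Set of Candidates

Consider a receiver that looks for a source sequence $U^k$. It observes side information $V^k$, a channel output $Y^\ell$, and a known part $Z^\ell$ of the channel input. We ask only that it avoid a specified set $F$ of wrong candidates. The codewords of different candidates may depend on one another, as they do in a tree code.

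**Lemma 1.** Fix distributions $p(u,v)$ and $p(x,z)p(y|x,z)$ on finite alphabets, and numbers $\alpha,\beta>0$ with
$$\alpha H(U|V)<\beta I(X;Y|Z).$$
For each $n$, let $(U^k,V^k)$ and $(X^\ell,Z^\ell,Y^\ell)$ be i.i.d. sequences with these distributions, where $k/n\to\alpha$ and $\ell/n\to\beta$. Denote the five sequences together by $G$. Let each $u\in\mathcal U^k$ have a random codeword $x(u)\in\mathcal X^\ell$, and let $F\subseteq\mathcal U^k$ be determined by $U^k$. Assume that

- (a) $x(U^k)=X^\ell$;
- (b) given $G$, each $x(u)$ with $u\in F$ has distribution $p(x^\ell|Z^\ell)$.

Then, with probability tending to one, no maximizer of $p(u|V^k)\,p(Y^\ell|x(u),Z^\ell)$ lies in $F$.

*Proof.* Dividing by a positive factor that does not depend on $u$, we may instead maximize
$$\Lambda(u)=p(u|V^k)\,\frac{p(Y^\ell|x(u),Z^\ell)}{p(Y^\ell|Z^\ell)}.$$
For $u\in F$, the fraction has conditional mean one given $G$, by (b). Hence
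$$\mathbb E\Big[\sum_{u\in F}\Lambda(u)\,\Big|\,G\Big]=\sum_{u\in F}p(u|V^k)\le1 .$$
By Markov's inequality, with probability at least $1-1/n$ we have $\Lambda(u)<n$ for all $u\in F$. On the other hand, (a) and the weak law of large numbers give
$$\tfrac1n\log\Lambda(U^k)\to\beta I(X;Y|Z)-\alpha H(U|V)>0$$
in probability. Thus $\Lambda(U^k)\ge n$ with probability tending to one. ∎

## IV. Main Results

In the following theorem, $T_{\pi(1)},\ldots,T_{\pi(N)}$ are the terminals that decode, listed in their decoding order.

**Theorem 1.** Let $1\le N\le K+1$, and let $\pi$ be a permutation of $\{0,\ldots,K+1\}$ with $\pi(0)=0$ and $K+1\in\pi(1:N)$. Let $r>0$. Suppose that, for some input distribution $p(x_0,\ldots,x_{K+1})$,
$$rH(S_0|S_{\pi(i)})<I\big(X_{\pi(0:i-1)};Y_{\pi(i)}\,\big|\,X_{\pi(i:K+1)}\big) \tag{1}$$
for every $i\in\{1,\ldots,N\}$ with $H(S_0|S_{\pi(i)})>0$. Then $r$ is achievable. Moreover, the codes can be chosen so that all of $T_{\pi(1)},\ldots,T_{\pi(N)}$ recover the source with probability tending to one.

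The proof is in the Appendix.

In [1, Theorem 1], $\pi(N)=K+1$, the input $X_{K+1}$ is constant, and the conditioning is on $X_{\pi(i:N-1)}$ only. When all relays decode, which is the case written out in the proofs of [1], that condition is exactly (1).

Otherwise, let $X'$ collect the inputs of the non-decoding relays. If $X'$ is independent of the other inputs, in particular if it is constant, then
$$
\begin{aligned}
I(X_{\pi(0:i-1)};Y_{\pi(i)}|X_{\pi(i:N-1)})
&\le I(X_{\pi(0:i-1)};Y_{\pi(i)},X'|X_{\pi(i:N-1)})\\
&=I(X_{\pi(0:i-1)};Y_{\pi(i)}|X_{\pi(i:N-1)},X').
\end{aligned}
$$
So the condition of [1] implies (1), and Theorem 1 again gives the result of [1].

Some such convention on $X'$ must be understood in [1, Theorem 1], because the statement is false without one. Take $K=N=1$, a uniform binary source, no side information, $Y_1$ constant and $Y_2=X_1$. If $X_0=X_1$ is a uniform bit, then $I(X_0;Y_2)$ is one bit. Yet under any code the destination's output is independent of the source. The conditioning in (1) is the one used in [1, Theorem 3], and it is valid for every input distribution.

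Theorem 1 yields the capacity result of [1]. For completeness we include the usual cut-set converse. A ratio with zero denominator is read as $+\infty$.

**Theorem 2.** Let $|\mathcal X_{K+1}|=1$, and let $S_0\to S_1\to\cdots\to S_{K+1}$ be a Markov chain. Suppose that the network is physically degraded, that is, $X_{<i}\to(Y_i,X_{\ge i})\to Y_{>i}$ is a Markov chain for $i=1,\ldots,K$ and every input distribution. Then the source-channel capacity is
$$\sup_{p(x_0,\ldots,x_K)}\ \min_{1\le i\le K+1}\frac{I(X_{<i};Y_i|X_{\ge i})}{H(S_0|S_i)} .$$

*Proof.* Achievability is Theorem 1 with $N=K+1$ and $\pi$ the identity.

For the converse, let $D$ index a set of terminals that contains the destination but not $T_0$, and let $A$ be its complement. For codes with $P_e\to0$,
$$
\begin{aligned}
mH(S_0|S_D)-o(m)&\le I(S_0^m;Y_D^n|S_D^m)\\
&\le\sum_{t=1}^n\big[H(Y_{D,t}|X_{D,t})-H(Y_{D,t}|X_{A,t},X_{D,t})\big]\\
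&\le nI(X_A;Y_D|X_D).
\end{aligned}
$$
The first step is Fano's inequality. The second holds because $X_{D,t}$ is a function of $(Y_D^{t-1},S_D^m)$ and the channel is memoryless. The third holds by concavity for the time-averaged input distribution, which does not depend on $D$. Taking a convergent subsequence of these distributions, we obtain one for which
$$rH(S_0|S_D)\le I(X_A;Y_D|X_D)\quad\text{for all such }D. \tag{2}$$
For $D=\{i,\ldots,K+1\}$, the Markov assumptions reduce (2) to $rH(S_0|S_i)\le I(X_{<i};Y_i|X_{\ge i})$. ∎

## V. Extension to Relay-Broadcast Networks

Now let there be $L$ destinations $T_{K+1},\ldots,T_{K+L}$, each with side information, a channel output and a channel input. An error occurs if any of them fails to recover the source. The following is [1, Theorem 3], with the decoding order completed to a permutation of all the terminals.

**Theorem 3.** Let $L\le N\le K+L$, and let $\pi$ be a permutation of $\{0,\ldots,K+L\}$ with $\pi(0)=0$ and $\{K+1,\ldots,K+L\}\subseteq\pi(1:N)$. A rate $r>0$ is achievable if, for some input distribution,
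$$r<\frac{I(X_{\pi(0:i-1)};Y_{\pi(i)}|X_{\pi(i:K+L)})}{H(S_0|S_{\pi(i)})},\qquad i=1,\ldots,N.$$

*Proof.* Regard all destinations but the last as relays, and apply the final assertion of Theorem 1. ∎

We also recover [1, Lemma 1].

**Corollary 1.** If $K=0$, $L\ge2$ and $|\mathcal X_2|=\cdots=|\mathcal X_L|=1$, then the source-channel capacity is
$$\sup_{p(x_0,x_1)}\min\left\{\frac{I(X_0;Y_1|X_1)}{H(S_0|S_1)},\ \min_{2\le i\le L}\frac{I(X_0,X_1;Y_i)}{H(S_0|S_i)}\right\}.$$

*Proof.* For achievability, use Theorem 3 with $N=L$ and $\pi$ the identity. The derivation of (2) did not use degradedness and applies whenever $D$ contains some destination. Taking $D=\{i\}$ for $i=1,\ldots,L$ gives the converse. ∎

## VI. Conclusion

We have derived the joint source-channel DF theorem for finite-alphabet memoryless networks from one point-to-point estimate. When each decoding terminal waits much longer than its predecessor, the terminals upstream of it serve as a single transmitter, at an arbitrarily small loss of rate. The argument is the same for every terminal and for any number of relays and destinations. Where delay matters, the sliding-window scheme of [1] remains preferable.

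## Appendix. Proof of Theorem 1: Tree Encoding with Separated Delays

Relabel the terminals so that $\pi$ is the identity. We must deliver the source to $T_1,\ldots,T_N$. The terminals $T_N,\ldots,T_{K+1}$ will send sequences fixed in advance, so we merge their inputs into one variable, again called $X_N$. Put
$$H_i=H(S_0|S_i),\qquad I_i=I(X_{<i};Y_i|X_{\ge i}).$$

For an integer $B\ge2$, let $\rho=r(1+1/B)$ and define the delays
$$d_0=0,\qquad d_i=B^i\quad(1\le i\le N).$$
Since $d_i-d_{i-1}\ge(1-1/B)d_i$, condition (1) lets us fix $B$ so large that
$$\rho\,d_iH_i<(d_i-d_{i-1})I_i\qquad\text{whenever }H_i>0. \tag{3}$$

We send $M=B^{N+1}$ source blocks of $m=\lceil\rho n\rceil$ samples each, in $Q=M+d_N$ channel blocks of $n$ uses each. The rate is $Mm/(Qn)\ge r$. From now on, only $n$ grows.

Let $W_t$ be the $t$th source block and $S_i(t)$ the corresponding side information at $T_i$. To avoid a separate treatment of the last blocks, extend these sequences to $t\le Q$ by further i.i.d. samples from the same joint distribution, drawn as part of the random code. Write $W=(W_1,\ldots,W_Q)$.

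*Code generation:* For each $t=1,\ldots,Q$, draw the following length-$n$ codewords, independently of one another and of the sources:

- one codeword $c_{t,N}$ from $p(x_N)$;
- a codeword $c_{t,j}(v,z)$ from $p(x_j|x_{>j}=z)$, for each $0\le j<N$, each string $v$ of $\max\{t-d_j,0\}$ source blocks, and each $z\in\mathcal X_{>j}^n$.

For a sequence $w$ of source blocks, define the network input $x(t,w)$ by $x_N(t,w)=c_{t,N}$ and
$$x_j(t,w)=c_{t,j}\big(w^{t-d_j},\,x_{>j}(t,w)\big),\qquad j=N-1,\ldots,0. \tag{4}$$
As the delays increase with $j$, the tuple $x_{\ge j}(t,w)$ depends on $w$ only through $w^{t-d_j}$.

*Encoding:* In block $t$, the source terminal sends $x_0(t,W)$. Each $T_j$ with $1\le j<N$ sends $x_j(t,w)$, where $w^{t-d_j}$ is its estimate of $W^{t-d_j}$. The remaining terminals send their components of $c_{t,N}$.

*Decoding:* Terminal $T_i$, $1\le i\le N$, estimates $W_b$ at the end of block $e=b+d_i-1$, for each $b\ge1$ with $e\le Q$. This is in time for its encoder, and it covers every $b\le M$. It uses its outputs $Y_i(t)$ in the window
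$$J=\{b+d_{i-1},\ldots,b+d_i-1\}.$$
With $w^{b-1}$ fixed at its earlier estimates, it chooses $(w_b,\ldots,w_e)$ to maximize
$$\prod_{t=b}^{e}p\big(w_t\,\big|\,S_i(t)\big)\ \prod_{t\in J}p\big(Y_i(t)\,\big|\,x(t,w)\big), \tag{5}$$
breaking ties by a fixed rule. It keeps $w_b$ and discards the rest. The window is chosen so that
$$t-d_i<b\le t-d_{i-1}\qquad\text{for all }t\in J. \tag{6}$$

*Analysis of probability of error:* Consider the *ideal run*, in which the input in every block is $X(t)=x(t,W)$ and every decision (5) uses the true prefix $w^{b-1}=W^{b-1}$. Realize the channel outputs as functions of the inputs and of independent noise, and use the same noise in the actual and ideal runs. The two runs then agree up to and including the first wrong decision. There are at most $NQ$ decisions, a number independent of $n$. It therefore suffices to show that each decision in the ideal run is wrong with vanishing probability.

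Fix $i$ and $b$. If $H_i=0$, then almost surely only the true candidate makes (5) positive, and there is no error. Otherwise we apply Lemma 1 to the source blocks $b,\ldots,e$ and the channel blocks in $J$, with
$$(U,V)=(S_0,S_i),\qquad (X,Z,Y)=(X_{<i},X_{\ge i},Y_i),$$
$$k=d_im,\qquad \ell=(d_i-d_{i-1})n.$$
The codeword of a candidate $(w_b,\ldots,w_e)$ is $(x_{<i}(t,w))_{t\in J}$, and $F$ is the set of candidates with $w_b\ne W_b$. The rate condition of the lemma is (3). Three things remain to be checked.

1. *The true candidate.* Given the sources and side information, (4) draws $X(t)$ from the input distribution one component at a time, independently for different $t$. The input and output letters are therefore i.i.d. with the required distribution, and (a) holds by definition.

2. *The decoding rule.* By the first inequality in (6), every candidate has $x_{\ge i}(t,w)=X_{\ge i}(t)$ for $t\in J$. Hence (5) is the quantity maximized in Lemma 1.

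3. *The candidates in $F$.* Call $c_{t,j}(v,z)$ *off the path* if $v$ is not a prefix of $W$. Such codewords play no part in producing the inputs and outputs of the ideal run. Given the sources, the side information, and those inputs and outputs, they are therefore still independent, with their original distributions. Now let $w_b\ne W_b$, $t\in J$ and $j<i$. By the second inequality in (6), the string $w^{t-d_j}$ includes $w_b$, so the codeword selected in (4) is off the path. Thus (4) draws $x_{i-1}(t,w),\ldots,x_0(t,w)$ afresh, with conditional distribution $p(x_{<i}|X_{\ge i}(t))$, independently over $t\in J$. This distribution depends only on $Z^\ell$, so (b) holds.

By Lemma 1, the probability that $T_i$ decides wrongly on $W_b$ tends to zero. Hence, averaged over the random code, the probability that any of $T_1,\ldots,T_N$ fails to recover $W^M$ tends to zero. For each $n$, fix a realization of the codewords and of the added samples that does at least as well as the average. This gives the required deterministic $(Mm,Qn)$ codes. ∎

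## References

[1] D. Gündüz, E. Erkip, A. Goldsmith and H. V. Poor, "Joint source-channel cooperative transmission over relay-broadcast networks," arXiv:1202.5967, 2012.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[3] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[4] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, vol. 51, no. 9, 2005.

[5] E. Tuncel, "Slepian-Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[6] D. Gündüz, M. A. Wigger, T.-Y. Tung, P. Zhang and Y. Xiao, "Joint source-channel coding: Fundamentals and recent progress in practical designs," arXiv:2409.17557, 2024.

[7] X. Wu and L.-L. Xie, "A unified relay framework with both D-F and C-F relay nodes," arXiv:1209.4889, 2012.

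[8] V. N. Koshelev, "Direct sequential encoding and decoding for discrete sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 3, 1973.

[9] M. E. Hellman, "Convolutional source encoding," *IEEE Trans. Inf. Theory*, vol. 21, no. 6, 1975.

[10] H. Palaiyanur and A. Sahai, "Sequential decoding for lossless streaming source coding with side information," arXiv:cs/0703120, 2007.

[11] S.-H. Lee, V. Y. F. Tan and A. Khisti, "Streaming data transmission in the moderate deviations and central limit regimes," arXiv:1512.06298, 2015.

[12] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, no. 1, 1957.

[13] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[14] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.
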